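# Aspiration points and curvature: which geodesic quasi distances with convex balls admit Pythagorean projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal method of Garcia Moreno, Oliveira and Soubeyran regularizes an equilibrium problem by a three-point expression in a quasi distance $q$. For the zero bifunction its iterates, called aspiration points, are projections that satisfy the Pythagorean inequality. We prove that a geodesic metric space admits such projections onto its segments if and only if it is CAT(0). No completeness, compactness or prior curvature bound is assumed. For a geodesic quasi distance with convex backward balls and with bounded asymmetry on bounded sets, they exist if and only if $q(x,y)=d(x,y)+h(y)-h(x)$, where $d$ is a CAT(0) distance and $h$ is constant on every simple closed curve. Both results have CAT($\kappa$) versions, for distances below $\pi/(2\sqrt\kappa)$ when $\kappa>0$. On a closed convex subset of $\mathbf R^n$, with $q$ comparable to the norm, the method is well defined for all linear costs only if $q$ is Euclidean.

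## 1 Introduction

Given a set $C$ and a bifunction $f:C\times C\to\mathbf R$ that vanishes on the diagonal, the equilibrium problem of Blum and Oettli (1994) asks for a point $x^*\in C$ with

$$f(x^*,y)\ge 0\qquad\forall\,y\in C.\tag{1}$$

Its dual asks for $x^*\in C$ with $f(y,x^*)\le0$ for all $y\in C$. Extending the partial proximal method of Konnov (2006), Garcia Moreno et al. (2013) measure the cost of a change by a quasi distance $q$. From the current point $x$ they move to a point $\widetilde x\in C$ such that

$$f(\widetilde x,y)+\frac\lambda2\left(q^2(x,y)-q^2(\widetilde x,y)-q^2(x,\widetilde x)\right)\ge0\qquad\forall\,y\in C,\tag{2}$$

where $\lambda>0$. (They also allow a block of unregularized variables, which we take to be trivial.) They call $\widetilde x$ an *aspiration point* and prove convergence theorems provided that it exists at every step. They propose the scheme for asymmetric settings such as Finsler manifolds. This leaves a basic question: for which costs $q$ do aspiration points exist?

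The least demanding instance of (2) has $f=0$ and a geodesic segment for $C$, with $x$ allowed to lie outside $C$. It asks for $p\in C$ such that

$$q^2(x,y)\ge q^2(x,p)+q^2(p,y)\qquad\forall\,y\in C.\tag{3}$$

This is also the key estimate (8) of their convergence proof, for a step that lands in the set of dual solutions.

In CAT(0) spaces, (3) is the classical projection theorem; see Bridson and Haefliger (1999) and Bačák (2014). Khatibzadeh and Mohebbi (2016) study the method (2) in these spaces. The converse results known to us presuppose additional structure. Among normed spaces, Hilbert spaces are characterized by properties of projections and of gradient flows; see Kakutani (1939), Amir (1986) and von Renesse and Tölle (2012). Kristály and Repovš (2013) characterize nonpositive curvature by projections among Riemannian manifolds. Kell (2016) obtains the CAT(0) property from nonexpansive projections in $X\times\mathbf R$, assuming that $X$ and its tangent cones are Busemann convex. The closest work is Su et al. (2019), where Pythagorean inequalities determine the curvature bound of a space already known to be an Alexandrov space. For general geodesic spaces, Berg and Nikolaev (2008) characterize CAT(0) by an inequality imposed on all quadruples, whereas (3) concerns only triangles with a vertex at a nearest point.

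We prove three results.

1. A geodesic metric space in which (3) is solvable on all segments is CAT(0) (Theorem 3.1).
2. Let $q$ be geodesic, with convex backward balls and with bounded asymmetry on bounded sets. Then (3) is solvable on all segments exactly when $q(x,y)=d(x,y)+h(y)-h(x)$, where $d$ is CAT(0) and $h$ is constant on every simple closed curve (Theorem 3.2). Thus the cost between two points can be asymmetric only if a third point separates them.
3. On a closed convex subset of $\mathbf R^n$, with $q$ comparable to the norm but not assumed geodesic, (2) is solvable for all linear costs and all starting points only if $q$ is Euclidean (Theorem 3.3).

The first two are the main results. We prove them for every curvature bound $\kappa$, assuming $q<\pi/(2\sqrt\kappa)$ when $\kappa>0$. Quasi distances whose asymmetry derives from a potential $h$ are called irrotational by Gaba (2027). Here this form is a conclusion.

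The difficulty is that angles and a first variation formula are not available in advance. We show that the segments joining a point to a geodesic form a Lipschitz surface whose nondegenerate tangent planes are Euclidean. This removes the asymmetry. Alternating projections between neighbouring segments then bound the metric of the surface sharply, and a variation of the geodesic gives the curvature bound. Ruled surfaces in metric spaces go back to Alexandrov (1957) and metric differentials to Kirchheim (1994). Euclidean tangent planes are also the first step in the isoperimetric characterization of Lytchak and Wenger (2018).

Section 2 contains the definitions and the construction of the surface. The theorems are proved in Section 3. Section 4 draws consequences for the behavioral model, and Section 5 concludes.

## 2 Preliminary Results

**Definition 2.1.** *A quasi distance on a set $X$ is a map $q:X\times X\to\mathbf R_+$ that satisfies the triangle inequality and for which $q(x,y)=q(y,x)=0$ exactly when $x=y$. A geodesic from $a$ to $b$ is a map $\gamma:[0,\ell]\to X$ with $\gamma(0)=a$, $\gamma(\ell)=b$ and $q(\gamma(s),\gamma(t))=t-s$ for $s\le t$.*

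We put

$$\check q(x,y)=q(y,x),\qquad d=\tfrac12(q+\check q),\qquad \omega=\tfrac12(q-\check q).$$

The words bounded, continuous and Lipschitz refer to the distance $d$. Since $q\le 2d$, the function $q$ is Lipschitz in each variable. We use the following assumptions.

**Q1.** For every bounded set there is $\theta>0$ such that $q(y,x)\ge\theta\, q(x,y)$ on that set.

**Q2.** A family of geodesics is given, closed under restriction to subintervals, which contains a geodesic from $a$ to $b$ for all $a,b\in X$. The images of its members are called *segments*.

**Q3.** Every backward ball $\{x:q(x,z)\le r\}$ contains each segment whose endpoints it contains.

Under **Q1**, $q$ and $d$ are comparable on bounded sets. A geodesic from $a$ to $b$ has bounded image, because $q\le2q(a,b)+q(b,a)$ on it. Hence segments are arcs or points.

Fix $\kappa\in\mathbf R$. **If $\kappa>0$, we always assume $q<\pi/(2\sqrt\kappa)$.** The model plane $M_\kappa$ of curvature $\kappa$ has the metric $d\rho^2+\operatorname{sn}^2(\rho)\,d\vartheta^2$ in polar coordinates, where $\operatorname{sn}''=-\kappa\operatorname{sn}$, $\operatorname{sn}(0)=0$ and $\operatorname{sn}'(0)=1$.

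Let $H(a,b)$ be the hypotenuse of the right triangle in $M_\kappa$ with legs $a$ and $b$. In our range, $H$ is continuous and strictly increasing in each variable, $H(a,0)=H(0,a)=a$, and

$$H(a+a',b+b')\le H(a,b)+a'+b',\qquad H(a,b)=\sqrt{a^2+b^2}+o(a+b)\ \text{ as } a,b\to0.\tag{4}$$

**Definition 2.2.** *We say that $q$ has the aspiration property $(A_\kappa)$ if, for every $x\in X$ and every segment $S$, there is $p\in S$ such that*

$$q(x,y)\ge H\big(q(x,p),q(p,y)\big)\qquad\forall\,y\in S.\tag{5}$$

For $\kappa=0$ this is (3). The point $p$ is the unique minimizer of $q(x,\cdot)$ on $S$, and we call it the *foot* of $x$ on $S$. By (5),

$$q(p,y)\le q(x,y)\quad\forall\,y\in S,\qquad\text{with strict inequality if }x\notin S.\tag{6}$$

We need three facts from Bridson and Haefliger (1999). In a metric space, $\widetilde\angle_o(u,v)$ denotes the angle at $o$ of the comparison triangle of $o,u,v$ in $M_\kappa$.

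* **(F1)** A geodesic metric space is CAT($\kappa$) if and only if, in each geodesic triangle, the distance from a vertex to any point of the opposite side is at most the corresponding distance in the comparison triangle. Geodesics are then unique (II.1.7, II.1.4).
* **(F2)** A geodesic metric space is CAT(0) if and only if
$$d^2(x,m)\le\tfrac12d^2(x,y)+\tfrac12d^2(x,z)-\tfrac14d^2(y,z)\tag{7}$$
for all $x,y,z$ and some, hence the only, midpoint $m$ of $y,z$. In that case, contraction along geodesics towards a point with ratio $t\in[0,1]$ is $t$-Lipschitz (II.1.9, II.2.2).
* **(F3)** (Alexandrov's lemma, I.2.16.) If $p$ is an interior point of a geodesic from $o$ to $v$, the point $u$ is off this geodesic, and $\widetilde\angle_p(u,o)+\widetilde\angle_p(u,v)\ge\pi$, then $\widetilde\angle_o(u,p)\le\widetilde\angle_o(u,v)$.

**Example 2.1.** Every CAT($\kappa$) space in our range has property $(A_\kappa)$. Indeed, let $p$ be a point of $S$ nearest to $x\notin S$. For $y\ne p$, (5) says that $\widetilde\angle_p(x,y)\ge\pi/2$. If this angle were acute, (F1) would give a point between $p$ and $y$ nearer to $x$.

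**Example 2.2.** Let $N$ be the gauge of a convex body in $\mathbf R^n$ with $0$ in its interior. Then $q(x,y)=N(y-x)$, with straight segments, satisfies **Q1**–**Q3**. This covers Examples 2.0.2 and 2.0.3 of Garcia Moreno et al. (2013).

**Example 2.3.** Join two Euclidean planes by an interval, and charge $c^+>0$ per unit length in one direction of the interval and $c^->0$ in the other. Theorem 3.2 will show that the resulting quasi distance has property $(A_0)$.

**Lemma 2.1.** *Suppose that **Q1**, **Q2** and $(A_\kappa)$ hold. Then:*

1. *along any segment, $q(x,\cdot)$ increases strictly as one moves away from the foot of $x$;*
2. *any two points $a,b$ are the endpoints of exactly one segment $[a,b]=[b,a]$, and $q$, $d$ and $\omega$ are additive along it in both directions.*

*Proof.* 1. The continuous function $\phi(t)=q(x,\gamma(t))$ has exactly one minimizer on each closed subinterval. Let $t_0$ be the global one. Suppose that $t_0\le s<t$ and $\phi(t)\le\phi(s)$. The minimizer $t'$ on $[s,t]$ then differs from $s$, so $\phi(t_0)<\phi(t')<\phi(s)$. Let $s'$ be the largest point of $[t_0,s]$ with $\phi(s')=\phi(t')$. Both $s'$ and $t'$ minimize $\phi$ on $[s',t']$, a contradiction. The other side of $t_0$ is treated alike.

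2. Let $S$ be a segment with endpoints $a,b$, and let $c\in\{a,b\}$. Suppose that $y\in S$ and that $y'\ne y$ lies between $y$ and $c$. By part 1, $y'$ is the foot of $y$ on the subsegment between $y'$ and $c$, so $q(y',c)<q(y,c)$ by (6). Thus $q(\cdot,a)$ and $q(\cdot,b)$ vary in opposite senses along $S$.

Let $S'$ have the same endpoints, and suppose that $x\in S\setminus S'$. Let $p$ be the foot of $x$ on $S'$, and $x'$ the foot of $p$ on $S$. By (6), $q(x',c)\le q(p,c)<q(x,c)$ for both $c=a$ and $c=b$, which is impossible. Exchanging roles, we get $S=S'$. In particular, the given geodesics from $a$ to $b$ and from $b$ to $a$ traverse the same arc, and additivity follows. ■

By part 1, **Q3** is a consequence of $(A_\kappa)$ when $q$ is symmetric.

When segments are unique, a triangle $a,b,c$ has the following structure. We have $[a,b]\cap[a,c]=[a,a']$ for some $a'$, and we define $b'$ and $c'$ likewise. If two of the *tails* $[a,a']$, $[b,b']$, $[c,c']$ meet, the three sides have a common point, and $a'=b'=c'$. Otherwise the triangle $a',b',c'$ is a simple closed curve. In both cases we call $[a',b']\cup[b',c']\cup[c',a']$ the *core*. Each side consists of a tail, a side of the core and another tail.

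**Lemma 2.2.** *Assume **Q1** and **Q2**. Suppose that segments are unique, that $q$ is additive along them in both directions, and that $q=d$ on every core. If one of $q,\check q,d$ has property $(A_\kappa)$, then all three have it, with the same feet.*

*Proof.* Let $q_1$ be the one that has the property and $q_2$ another. Let $p$ be the $q_1$-foot of $x$ on $S$, and let $y\in S$. Minimality gives $[p,x]\cap[p,y]=\{p\}$, so the core of the triangle $x,p,y$ has vertices $x',p,y'$. For $z\in S$,

$$q_1(x',z)\ge q_1(x,z)-q_1(x,x')\ge q_1(x',p).$$

Hence $p$ is also the foot of $x'$, and $q_1(x',y')\ge H(q_1(x',p),q_1(p,y'))$. These three points lie in the core, so the same inequality holds for $q_2$. Adding $q_2(x,x')+q_2(y',y)$ to both sides and using (4), we obtain (5) for $q_2$. ■

Given a point $o$, called the *apex*, put $\rho=q(\cdot,o)$. For $0\le s\le\rho(u)$, let $u_s$ be the point of $[u,o]$ with $\rho(u_s)=s$. For $s>\rho(u)$, put $u_s=u$.

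**Lemma 2.3.** *Suppose that **Q1**–**Q3** and $(A_\kappa)$ hold. Then:*

1. *if $\rho(v)\le s\le\rho(u)$, then $q(u,v)\ge H\big(\rho(u)-s,\ q(u_s,v)\big)$;*
2. *for all $u,v$, the function $W(s)=q(u_s,v_s)$ is nondecreasing. In particular, $W\le q(u,v)$.*

*Proof.* 1. By **Q3**, every $y\in[u_s,v]$ has $\rho(y)\le s$. Therefore $q(u,y)\ge\rho(u)-s=q(u,u_s)$, and $u_s$ is the foot of $u$ on $[u_s,v]$.

2. Let $u\ne v$, and let $p$ be the foot of $u$ on $[v,o]$. Then $\rho(p)<\max\{\rho(u),\rho(v)\}$: this follows from (6) if $u\notin[v,o]$, and it is clear otherwise. For $s\ge\rho(p)$ we have $v_s\in[p,v]$. So part 1 and Lemma 2.1 give

$$q(u_s,v_s)\le q(u,v_s)\le q(u,v).$$

Apply this to the pair $u_r,v_r$, where $r>0$. It shows that $W\le W(r)$ on a left neighbourhood of $r$. The same is trivially true if $u_r=v_r$. A continuous function with this property is nondecreasing. ■

The next lemma adapts the theorem of Kirchheim (1994) to quasi distances.

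**Lemma 2.4.** *Let $F$ be a Lipschitz map from a convex subset of $\mathbf R^2$ to $X$. For almost every interior point $z$ there is a sublinear function $N_z\ge0$ such that*

$$\varepsilon^{-1}q\big(F(z+\varepsilon a),F(z+\varepsilon b)\big)\to N_z(b-a)\qquad(\varepsilon\downarrow0),\tag{8}$$

*locally uniformly in $a,b\in\mathbf R^2$.*

*Proof.* Take a dense sequence $\{z_j\}$ in the domain and put $g_j=q(F(z_j),F(\cdot))$. These functions are uniformly Lipschitz, and $q(F(y),F(y'))=\sup_j\,(g_j(y')-g_j(y))$. Where all $g_j$ are differentiable, define $N_y(v)=\sup_j\langle\nabla g_j(y),v\rangle$. Let $z$ be such a point which is also a Lebesgue point of $y\mapsto N_y(v)$ for all rational $v$.

The lower limit in (8) is at least $N_z(b-a)$, by differentiability of each $g_j$. Now let $v=b-a$ be rational. For each small $\varepsilon$ and almost every $y$ near $z$,

$$q(F(y),F(y+\varepsilon v))\le\varepsilon\int_0^1N_{y+t\varepsilon v}(v)\,dt.$$

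Average over the disc with centre $z+\varepsilon a$ and radius $\delta\varepsilon$. The upper limit in (8) is then at most $N_z(v)+O(\delta)$, for every $\delta>0$. Finally, the quotients in (8) are uniformly Lipschitz in $(a,b)$, so convergence on a dense set implies locally uniform convergence. ■

We call such points $z$ *regular*. Let $c$ be a Lipschitz curve with $c(t)$ regular for almost all $t\in[t_0,t_1]$. Differentiating $t\mapsto q(F(c(t_0)),F(c(t)))$, we get

$$q\big(F(c(t_0)),F(c(t_1))\big)\le\int_{t_0}^{t_1}N_{c(t)}(c'(t))\,dt.\tag{9}$$

For symmetric $N$, the following lemma is of the classical type collected in Amir (1986).

**Lemma 2.5.** *Let $N$ be sublinear on $\mathbf R^2$ and positive away from $0$. Suppose that*

$$N^2(v+w)\ge N^2(v)+N^2(w)\quad\text{whenever $v$ minimizes $N$ on }v+\mathbf Rw.\tag{10}$$

*Then $N$ is a Euclidean norm.*

*Proof.* By (10), $K=\{N\le1\}$ is strictly convex, so its support function $k$ is $C^1$ away from $0$.

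We first prove that $K=-K$. Let $N$ be differentiable at $w$ and at $-w$, and let $\xi\neq0$ be orthogonal to $w$. Put $v=\nabla k(\xi)/k(\xi)$ and $v'=\nabla k(-\xi)/k(-\xi)$. Then $\langle\xi,v+v'\rangle=0$, so $v+v'=\tau w$ for some $\tau$.

Every positive multiple of $v$ or $v'$ minimizes $N$ on the line through it parallel to $w$. Hence (10) gives $N(\pm w+\varepsilon v)\ge N(\pm w)$ for $\varepsilon>0$, and the same for $v'$. Differentiating and adding,

$$0\le\langle\nabla N(\pm w),\tau w\rangle=\pm\tau N(\pm w).$$

So $\tau=0$. But $v+v'$ is the gradient at $\xi$ of the odd function $\log k(\xi)-\log k(-\xi)$. This gradient vanishes on a dense set, hence on all of $\mathbf R^2\setminus\{0\}$. The function is therefore zero, and $K=-K$.

Now let $m=\min_{N(w)=1}\max_{v\in K}\det(v,w)$, attained at $(v,w)$. Then $N(v)=1$ and $v$ minimizes $N$ on $v+\mathbf Rw$. By (10), $K$ lies in the ellipse $E=\{sv+tw:s^2+t^2\le1\}$, whose area is $|E|=\pi m$. The set $\{y:\max_{x\in K}\det(x,y)\le1\}$ is a rotated copy of the polar body $K^\circ$. By the choice of $m$, it is contained in $K/m$. Thus

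$$\frac\pi m=|E^\circ|\le|K^\circ|\le\frac{|K|}{m^2}\le\frac{|E|}{m^2}=\frac\pi m,$$

and $K=E$. ■

Assume **Q1**–**Q3** and $(A_\kappa)$. Given an apex $o$ and a geodesic $\gamma:[0,\ell]\to X$ of the family, define

$$r(t)=\rho(\gamma(t)),\qquad F(t,s)=\gamma(t)_s,\qquad \Omega=\{(t,s):0<t<\ell,\ 0<s<r(t)\}.$$

We call $F$ the *fan*. Its image is bounded, so it is Lipschitz on $[0,\ell]\times\mathbf R_+$ by Lemma 2.3(2) and **Q1**. At a regular point $z$, put $G(z)=N_z(1,0)$.

**Proposition 2.1.** *Let $z\in\Omega$ be regular. If $G(z)>0$, or if $q$ is symmetric, then*

$$N_z(\tau,\sigma)=\sqrt{G^2(z)\,\tau^2+\sigma^2}.\tag{11}$$

*Proof.* Write $N=N_z$. Since $\rho(F(t,s))=s$ on $\Omega$, we have

$$N(\tau,\sigma)\ge-\sigma,\qquad N(0,-1)=1.\tag{12}$$

If $q$ is symmetric and $G(z)=0$, then $N(\tau,\sigma)=N(0,\sigma)=|\sigma|$. Suppose now that $G(z)>0$. By **Q1**, $N(v)=0$ implies $N(-v)=0$. So (12) shows that $N$ is positive away from $0$.

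Put $F_\varepsilon(a)=F(z+\varepsilon a)$. Given $a\ne b$, let $\eta_\varepsilon:[0,1]\to X$ traverse the segment from $F_\varepsilon(a)$ to $F_\varepsilon(b)$ at constant $q$-speed. We claim that

$$d\big(\eta_\varepsilon(\mu),F_\varepsilon(a+\mu(b-a))\big)=o(\varepsilon)\quad\text{uniformly in }\mu\in[0,1].\tag{13}$$

Fix $\mu>0$. Apply Lemma 2.3(1) with the apex $o'=F_\varepsilon(b)$ and with

$$u=F_\varepsilon(a),\qquad v=F_\varepsilon(a+\mu(b-a)),\qquad s=q(v,o').$$

By (8), both $q(u,v)$ and $q(u,o')-s$ equal $\varepsilon\mu N(b-a)+o(\varepsilon)$. In particular, the lemma applies for small $\varepsilon$, and together with (4) it gives $q(u_s,v)=o(\varepsilon)$. Also $d(u_s,\eta_\varepsilon(\mu))=o(\varepsilon)$. This proves (13) for fixed $\mu$. Uniformity follows because both curves are $O(\varepsilon)$-Lipschitz in $\mu$.

Apply (5) to the point $F_\varepsilon(0)$ and the segment $\eta_\varepsilon$, and divide by $\varepsilon$. Let $\varepsilon\to0$ along a sequence for which the parameter of the foot converges. By (4), (8) and (13), we obtain a point $p$ of the straight segment from $a$ to $b$ such that

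$$N^2(y)\ge N^2(p)+N^2(y-p)$$

for all $y$ in that segment. If $a$ minimizes $N$ on the line through $a$ and $b$, the choice $y=a$ gives $p=a$, and the choice $y=b$ gives (10). By Lemma 2.5, $N$ is Euclidean. By (12), the coordinate axes are $N$-orthogonal and $N(0,1)=1$. ■

## 3 The method and its geometry

### 3.1 The method with a symmetric distance

**Theorem 3.1.** *Let $(X,d)$ be a metric space that satisfies **Q2**, with $d<\pi/(2\sqrt\kappa)$ if $\kappa>0$. Then $d$ has property $(A_\kappa)$ if and only if $X$ is CAT($\kappa$).*

*Proof.* One implication is Example 2.1. Assume $(A_\kappa)$. Then **Q1** and **Q3** hold as well.

Every geodesic is a segment. Indeed, suppose that $d(u,v)+d(v,o)=d(u,o)$. Lemma 2.3(1) with $s=\rho(v)$ gives $d(u,v)\ge H(d(u,v),d(u_s,v))$, so $v=u_s$.

Fix $o$ and a geodesic $\gamma:[0,\ell]\to X$. By (F1), we must prove $r\le\bar r$, where $\bar r(t)$ is the distance corresponding to $r(t)$ in the comparison triangle of $o,\gamma(0),\gamma(\ell)$. This is clear if $\gamma$ passes through $o$, so we assume $r>0$. Put

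$$g=\frac{\sqrt{1-r'^2}}{\operatorname{sn}(r)}.$$

*Step 1: alternating projections.* Let $0<s\le\min\{\rho(u),\rho(v)\}$, let $w=d(u,v)$, and suppose that $u_s\ne v_s$. We claim that there are points $P,P'$, one on $[u,o]$ and the other on $[v,o]$, such that

$$s\le\rho(P')\le\rho(P)\le s+2w,\qquad d(P,P')\le w,\qquad\widetilde\angle_o(P,P')\le\widetilde\angle_o(u,v).\tag{14}$$

Write $\{P_0,P_1\}=\{u,v\}$ with $\rho(P_0)\ge\rho(P_1)$. Let $P_{k+1}$ be the foot of $P_k$ on $[P_{k-1},o]$. The numbers $d_k=d(P_k,P_{k+1})$ do not increase. By (5),

$$\rho(P_k)\ge H\big(d_k,\rho(P_{k+1})\big)\qquad(k\ge1),$$

so $\rho(P_k)$ does not increase either. Passing to the limit, we get $d_k\to0$.

As long as $\rho(P_{k+1})\ge s$, Lemma 2.3(2) gives $d_k\ge d(u_s,v_s)>0$. Hence there is a last index $k\ge1$ with $\rho(P_k)\ge s$. The points $P=P_{k-1}$ and $P'=P_k$ satisfy the first two conditions of (14).

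For the third, let $1\le j<k$. Since $u_s\ne v_s$, the point $P_j$ is off $[P_{j-1},o]$. Either $P_{j+1}=P_{j-1}$, or $P_{j+1}$ is interior to $[P_{j-1},o]$. In the latter case, (5) shows that both $\widetilde\angle_{P_{j+1}}(P_j,o)$ and $\widetilde\angle_{P_{j+1}}(P_j,P_{j-1})$ are at least $\pi/2$, so (F3) applies. In both cases

$$\widetilde\angle_o(P_j,P_{j+1})\le\widetilde\angle_o(P_j,P_{j-1}).$$

This proves (14).

*Step 2: the metric of the fan.* Let $(t,s)\in\Omega$ be regular, with $r$ differentiable at $t$. We claim that

$$G(t,s)\le\operatorname{sn}(s)\,g(t).\tag{15}$$

Take $u=\gamma(t)$ and $v=\gamma(t+w)$, and let $w\downarrow0$. Consider any points $Y,Y'$, depending on $w$, with $d(Y,Y')\le w$ and $\rho(Y)\to s_0\in(0,r(t)]$. The polar form of the metric of $M_\kappa$ gives

$$d^2(Y,Y')=\big(\rho(Y)-\rho(Y')\big)^2+\operatorname{sn}^2(s_0)\,\widetilde\angle_o(Y,Y')^2+o(w^2).\tag{16}$$

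For the pair $u,v$ this yields $\widetilde\angle_o(u,v)=g(t)w+o(w)$.

If $u_s\ne v_s$, choose $P,P'$ as in (14). Apply Lemma 2.3(1) at the level $\rho(P')$, and then Lemma 2.3(2). We get

$$d(P,P')\ge H\big(\rho(P)-\rho(P'),\ d(u_s,v_s)\big).$$

By (4), (16) and (14),

$$d^2(u_s,v_s)\le\operatorname{sn}^2(s)\,\widetilde\angle_o(P,P')^2+o(w^2)\le\operatorname{sn}^2(s)\,g^2(t)\,w^2+o(w^2).$$

The final bound is trivial if $u_s=v_s$. Since $d(u_s,v_s)/w\to G(t,s)$, we obtain (15).

*Step 3: variation of the geodesic.* Let $\psi$ be Lipschitz on $[0,\ell]$, with $0<\psi\le r$ and with $\psi=r$ at both endpoints. By Fubini's theorem, for almost every small $\delta>0$, (11) and (15) hold at almost every point of the graph of $\psi-\delta$. Apply (9) to these graphs and let $\delta\to0$:

$$\ell=d(\gamma(0),\gamma(\ell))\le\int_0^\ell\sqrt{\psi'^2+\operatorname{sn}^2(\psi)\,g^2}\;dt.\tag{17}$$

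For $\psi=r$ the integrand equals $1$, and equality holds.

Take $\psi=r-\varepsilon\operatorname{sn}(r)\zeta$, where $\zeta\ge0$ is smooth and compactly supported in $(0,\ell)$. The expression under the root is uniformly $1+O(\varepsilon)$, so we may differentiate at $\varepsilon=0^+$. This gives

$$0\ge\int_0^\ell\Big(r'\,(\operatorname{sn}(r)\zeta)'+(1-r'^2)\operatorname{sn}'(r)\,\zeta\Big)dt=\int_0^\ell\Big(r'\operatorname{sn}(r)\,\zeta'+\operatorname{sn}'(r)\,\zeta\Big)dt.$$

Let $\operatorname{md}(x)=\int_0^x\operatorname{sn}$, so that $\operatorname{sn}'=1-\kappa\operatorname{md}$. We have shown that

$$(\operatorname{md}\circ\, r)''+\kappa\,\operatorname{md}\circ\, r\ge1$$

in the sense of distributions. By the law of cosines, $\bar r$ satisfies this relation with equality.

Thus the Lipschitz function $D=\operatorname{md}\circ\, r-\operatorname{md}\circ\,\bar r$ satisfies $D''+\kappa D\ge0$ and vanishes at $0$ and $\ell$. Testing with its positive part $D_+$ gives $\int (D_+')^2\le\kappa\int D_+^2$. Since $\kappa<\pi^2/\ell^2$, Wirtinger's inequality forces $D_+=0$. Therefore $r\le\bar r$. ■

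**Corollary 3.1.** *A geodesic metric space, with $d<\pi/(2\sqrt\kappa)$ if $\kappa>0$, is CAT($\kappa$) if and only if, in every geodesic triangle, the distance from each vertex to the opposite side (as a set) is at most the corresponding distance in the comparison triangle.*

*Proof.* Necessity follows from (F1). Conversely, let $p$ be a point of a segment $S$ nearest to $x\notin S$, and let $y\in S\setminus\{p\}$. Apply the hypothesis to a triangle $x,p,y$ with one side in $S$. It shows that $\widetilde\angle_p(x,y)$ is not acute. So $(A_\kappa)$ holds. ■

### 3.2 The method with an asymmetric distance

**Theorem 3.2.** *Suppose that **Q1** and **Q2** hold, with $q<\pi/(2\sqrt\kappa)$ if $\kappa>0$. The following are equivalent:*

1. *$q$ satisfies **Q3** and has property $(A_\kappa)$;*
2. *both $q$ and $\check q$ have property $(A_\kappa)$;*
3. *$(X,d)$ is CAT($\kappa$), and there is a function $h:X\to\mathbf R$, constant on every simple closed curve, such that*
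$$q(x,y)=d(x,y)+h(y)-h(x)\qquad\forall\,x,y\in X.\tag{18}$$

*When they hold and $q(a,b)\ne q(b,a)$, some point other than $a$ and $b$ lies on every path from $a$ to $b$.*

*Proof.* (3) ⇒ (2). By (18), $q$ and $d$ are additive on the same triples. So the segments are the unique geodesic segments of $d$. Moreover $q=d$ on every core. Example 2.1 and Lemma 2.2 now give (2).

(2) ⇒ (1). The reversed geodesics satisfy **Q2** for $\check q$. Lemma 2.1(1), applied to $\check q$, gives **Q3**.

We prove (1) ⇒ (3) and the last assertion in three steps.

*Step 1: $\omega$ vanishes along the sides of a triangle that is a simple closed curve.* Let $o,a,b$ be its vertices. It suffices to treat the side $[o,a]$. Let $F$ be the fan with apex $o$ over the geodesic from $a$ to $b$. Consider the Lipschitz function $\Phi=\omega(o,F)$. On $\Omega$ we have

$$B(t,s):=q(o,F(t,s))=s+2\Phi(t,s).$$

Let $z\in\Omega$ be a regular point at which $\Phi$ is differentiable. If $G(z)=0$, then $\partial_t\Phi(z)=0$, by **Q1** and because $\omega(o,\cdot)$ is Lipschitz.

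Suppose that $G(z)>0$. The triangle inequality gives $\langle\nabla B(z),v\rangle\le N_z(v)$ for all $v$. Equality holds for $v=(0,1)$, since $q$ is additive along segments leaving $o$. By (11), $\nabla B(z)=(0,1)$, that is, $\nabla\Phi(z)=0$. Hence

$$\partial_t\Phi=0\ \text{ a.e. in }\Omega,\qquad\partial_s\Phi=0\ \text{ a.e. in }\Omega\cap\{G>0\}.\tag{19}$$

For $0<s<\rho(a)$, let $T(s)$ be the first $t$ with $r(t)=s$, and put $T(s)=\ell$ if there is none. The set

$$\Omega_0=\{(t,s):0<s<\rho(a),\ 0<t<T(s)\}$$

is open and contained in $\Omega$. By (19) and continuity, $\Phi(t,s)=\varphi(s)$ on $\Omega_0$, where $\varphi(s)=\omega(o,a_s)$.

The curve $t\mapsto F(t,s)$, $0\le t\le T(s)$, starts at an interior point of $[o,a]$ and ends on $[a,b]\cup[b,o]$. Since the triangle is a simple closed curve, its two ends differ. By (9), for almost every $s$ we have $G(t,s)>0$ on a subset of $(0,T(s))$ of positive measure. By (19) and Fubini's theorem, $\varphi'(s)=0$ for almost every $s$. As $\varphi$ is Lipschitz and $\varphi(0)=0$, we get $\varphi=0$. By additivity, $\omega$ vanishes on all pairs of points of $[o,a]$.

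*Step 2: the decomposition.* For any $a,b,c$ we have

$$\omega(a,b)+\omega(b,c)+\omega(c,a)=0.$$

Indeed, each tail is traversed once in each direction, and the core contributes nothing by Step 1. Fix $x_0$ and put $h=\omega(x_0,\cdot)$. Then (18) holds, $h$ is continuous, and $h$ is constant on every core. By Lemma 2.2, $d$ has property $(A_\kappa)$. The segments, parametrized by $d$-length, satisfy **Q2** for $d$. So Theorem 3.1 shows that $(X,d)$ is CAT($\kappa$).

*Step 3: separation.* Suppose that $h(a)\ne h(b)$. Let $z$ be the first point of $[a,b]$, starting from $a$, at which $h$ equals $\frac12(h(a)+h(b))$. Suppose that some path from $a$ to $b$ avoids $z$. Choose points $a=y_0,\dots,y_n=b$ on it so close together that no segment $[y_i,y_{i+1}]$ contains $z$.

There is an index $i$ with $z\notin[a,y_i]$ and $z\in[a,y_{i+1}]$. Then $z$ lies on exactly one side of the triangle $a,y_i,y_{i+1}$, so it is an interior point of a side of the core. Therefore $h$ is constant near $z$ on $[a,y_{i+1}]$. This segment contains $[a,z]$, which contradicts the choice of $z$. The last assertion follows.

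Two distinct points of a simple closed curve are joined by two paths with no other common point. Hence $h$ is constant on the curve. ■

In particular, on a connected manifold of dimension at least two, **Q1**–**Q3** and $(A_\kappa)$ force $q$ to be symmetric. For Finsler manifolds, **Q3** is not needed.

**Corollary 3.2.** *Let $q$ be the quasi distance of a continuous Finsler structure with strictly convex unit balls on a connected manifold of dimension at least two. If **Q1**, **Q2** and $(A_\kappa)$ hold, then the structure is Riemannian and the manifold is CAT($\kappa$).*

*Proof.* In a chart around any point $z$, (8) holds with $N_z$ the Finsler norm. Every limit of the rescaled segments $\eta_\varepsilon$ is a geodesic of $N_z$, and is straight by strict convexity. So (13) holds, and (10) follows as in Proposition 2.1. By Lemma 2.5, $N_z$ is Euclidean on every plane, hence Euclidean. Thus $q$ is symmetric, and Theorem 3.1 applies. ■

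### 3.3 The method on convex subsets of $\mathbf R^n$

We now turn to the setting of Garcia Moreno et al. (2013). There the current point lies in $C$, and $q$ is not assumed geodesic. Instead, their assumption **P5** provides $\alpha,\beta>0$ with

$$\alpha\|x-y\|\le q(x,y)\le\beta\|x-y\|\qquad\forall\,x,y\in C.\tag{20}$$

**Theorem 3.3.** *Let $C\subset\mathbf R^n$ be nonempty, closed and convex, let $q$ satisfy (20), and let $\lambda>0$. Problem (2) is solvable for every $x\in C$ and every bifunction $f(y,z)=\langle c,z-y\rangle$, $c\in\mathbf R^n$, if and only if $q^2(x,y)=\langle M(y-x),y-x\rangle$ on $C$ for some positive definite matrix $M$.*

*Proof.* If $q$ has this form, the minimizer of $\langle c,\cdot\rangle+\frac\lambda2q^2(x,\cdot)$ on $C$ solves (2).

For the converse we may work in the affine hull of $C$, so that the interior $U$ of $C$ is nonempty. Fix $x$ and put $\phi=q^2(x,\cdot)$. By hypothesis, for every vector $\xi$ there is $\widetilde x\in C$ with

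$$\phi(y)\ge\phi(\widetilde x)+\langle\xi,y-\widetilde x\rangle+q^2(\widetilde x,y)\qquad\forall\,y\in C.\tag{21}$$

Let $\hat\phi$ be the largest convex minorant of $\phi$, and take for $\xi$ a subgradient of $\hat\phi$ at a point $m\in U$. If the last term of (21) is replaced by $\alpha^2\|y-\widetilde x\|^2$, the right side becomes a convex minorant of $\phi$. Hence

$$\hat\phi(m)\ge\phi(\widetilde x)+\langle\xi,m-\widetilde x\rangle+\alpha^2\|m-\widetilde x\|^2\ge\hat\phi(m)+\alpha^2\|m-\widetilde x\|^2,$$

and $\widetilde x=m$. For $y,z\in U$ and $m=\frac12(y+z)$, adding two instances of (21) gives

$$q^2(x,y)+q^2(x,z)\ge2q^2(x,m)+q^2(m,y)+q^2(m,z).\tag{22}$$

Put $a=q(y,m)$, $a'=q(m,z)$, $b=q(z,m)$ and $b'=q(m,y)$. Taking $x=y$ and $x=z$ in (22), we get

$$(a+a')^2\ge q^2(y,z)\ge2a^2+a'^2+b'^2,\qquad(b+b')^2\ge q^2(z,y)\ge2b^2+a'^2+b'^2.$$

Their sum yields $(a-a')^2+(b-b')^2\le0$. So equality holds throughout, $a=a'=b=b'$, and $q(y,z)=q(z,y)=2a$. Thus $q$ is symmetric, straight segments are geodesics of constant speed, and (22) becomes (7). By (F2), $(U,q)$ is CAT(0).

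The number $N_x(v)=q(x,x+\varepsilon v)/\varepsilon$ does not depend on $\varepsilon>0$ as long as $x+\varepsilon v\in U$. Since $U$ is open, any $x'\in U$ is the image of $x$ under a homothety with centre in $U$ and ratio $t\in(0,1)$. This map is $t$-Lipschitz by (F2), so $N_{x'}\le N_x$.

Exchanging $x$ and $x'$, we conclude that $q(x,y)=N(y-x)$ for a single norm $N$. By (7),

$$N^2(v+w)+N^2(v-w)\le2N^2(v)+2N^2(w).$$

Replacing $v,w$ by $v+w,v-w$ gives the opposite inequality. So $N$ satisfies the parallelogram law, and the formula for $q$ extends to $C$ by continuity. ■

**Remark 3.1.** If $C$ is compact, the bifunctions of Theorem 3.3 are monotone and satisfy assumptions **P1**–**P4** of Garcia Moreno et al. (2013). Hence the existence of the iterates, asserted in the proof of their Corollary 3.1, fails for some such problem whenever $q$ is not Euclidean. That proof does not verify the pseudoconvexity hypothesis of their Proposition 3.1. This observation does not affect their Theorems 3.1 and 3.2, which assume existence.

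**Corollary 3.3.** *Suppose that **Q1** and **Q2** hold. Then $q$ is a CAT(0) distance if and only if (2) is solvable for every $x\in X$, every segment $C=\gamma([0,\ell])$ and every bifunction $f(\gamma(s),\gamma(t))=c\,(t-s)$, $c\in\mathbf R$.*

*Proof.* If these problems are solvable, Theorem 3.3 applied on $[0,\ell]$ shows that $q$ is symmetric. The case $c=0$ is $(A_0)$, so Theorem 3.1 applies. Conversely, in a CAT(0) space $t\mapsto d^2(x,\gamma(t))-t^2$ is convex by (7). So the minimizer of $ct+\frac\lambda2d^2(x,\gamma(t))$ solves (2). ■

## 4 Application: How much asymmetry a model of aspiration points allows

In the behavioral reading of (2), $q(x,y)$ is the cost for an agent to pass from state $x$ to state $y$. A quasi distance is used because undoing a change may cost more, or less, than making it.

**Bottlenecks.** Assume **Q1**–**Q3**, and suppose that the agent has an aspiration point (3) in every segment of options. By Theorem 3.2, the two costs between $a$ and $b$ can differ only if every route between them passes through one and the same intermediate state, as in Example 2.3. Even this asymmetry leaves the aspiration points unchanged.

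**Corollary 4.1.** *Suppose that **Q1**–**Q3** and $(A_0)$ hold and that $(X,d)$ is complete. For every nonempty closed convex set $C$ and every $x\in X$, problem (3) has exactly one solution, the point of $C$ nearest to $x$ for $d$.*

*Proof.* By Theorem 3.2, $(X,d)$ is a complete CAT(0) space, so the nearest point $p$ exists (Bridson and Haefliger, 1999, II.2.4). For $y\in C$, it is the $d$-foot of $x$ on $[p,y]$. By Lemma 2.2, it is also the $q$-foot. So $p$ solves (3). Any solution of (3) is the unique minimizer of $q(x,\cdot)$ on $C$. ■

**Satisficing.** A boundedly rational agent may satisfy (3) only up to a small relative error. For symmetric costs the conclusion is stable under such errors, uniformly over all spaces.

**Corollary 4.2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Let $X$ be a geodesic metric space in which, for every point $x$ and every geodesic segment $S$, some $p\in S$ satisfies*

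$$d^2(x,y)\ge(1-\delta)\left(d^2(x,p)+d^2(p,y)\right)\qquad\forall\,y\in S.$$

*Then, for all $x,y,z$ and every midpoint $m$ of $y,z$, inequality (7) holds up to the additive error $\varepsilon\max\{d^2(x,y),d^2(x,z)\}$.*

*Proof.* Otherwise there are counterexamples $X_n,x_n,y_n,z_n,m_n$ with $\delta=1/n$. Rescale them so that the maximum equals $1$, and take an ultralimit based at $x_n$. The ultralimits of geodesics that stay at bounded distance from $x_n$ form a family satisfying **Q2**. The ultralimits of the points $p$ show that $(A_0)$ holds for this family. By Theorem 3.1 the limit space is CAT(0). But the limit points violate (7) by at least $\varepsilon$. ■

## 5 Conclusions

The Pythagorean inequality for projections onto segments characterizes CAT(0) spaces among all geodesic metric spaces. Among quasi distances satisfying **Q1**–**Q3**, it allows exactly one kind of asymmetry, a potential that is constant on simple closed curves. Once linear costs are admitted, this asymmetry disappears too, both under **Q1**–**Q2** and under (20). In these settings, a proximal method for general asymmetric costs needs a subproblem other than (2).

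We have not decided whether **Q3** follows from **Q1**, **Q2** and $(A_\kappa)$ in general. It does for symmetric distances and for the Finsler manifolds of Corollary 3.2. It enters the proofs only through Lemma 2.3.
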